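# Ordinal Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Power spectral clustering shrinks a graph by contracting edges of a maximum spanning tree (MST) before computing eigenvectors. The evidence that the clusters survive this step has been experimental. This article studies the question for $n$ points sampled from a density $\rho$ on a closed $d$-dimensional manifold. Consider any rule that builds, weights, prunes and contracts a graph using only the *order* of the similarities among the $n^c$ nearest neighbours of each point. Under a regularity condition that can be checked on the output, its eigenvectors and rescaled eigenvalues converge to those of $-\rho^{-1}\operatorname{div}(\rho^{1-2/d}\nabla\,\cdot)$. The limit does not depend on the rule. As consequences, spectral clustering on the $k$-nearest neighbour graph is consistent for a large fixed $k$, and a size-limited MST contraction reduces the eigenproblem by a power of $n$ without changing the limiting embedding.

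**Keywords** Spectral clustering, $\Gamma$-convergence, MST contraction, Nearest neighbour graphs, Homogenization.

## 1 Introduction

Spectral clustering represents data by a weighted graph and groups the points using the first eigenvectors of its Laplacian. For sampled data, these eigenvectors converge to eigenfunctions of a differential operator [6, 10]. The operator depends on how the graph is built [14, 18], and each construction has needed its own analysis. Most proofs average over large neighbourhoods. For the $k$-nearest neighbour graph they require $k\gg\log n$ [6]. At bounded mean degree, spectral convergence is known for the $\varepsilon$-graph of a uniform Poisson process [4], and there is a homogenization theory for fixed stationary networks [9].

Challa, Danda, Daya Sagar and Najman [7] raise the similarities to a power tending to infinity. They arrive at the algorithm PRcut, which contracts MST edges down to a threshold and solves the ratio cut eigenproblem on the remaining graph. Their motivating questions are which nodes can be merged, and with what new weights, if the result is to resemble spectral clustering. General guarantees for graph coarsening [12, 13] work by nearly preserving the energy on a prescribed subspace. An MST contraction has no knowledge of that subspace and need not preserve the energy.

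The starting point of this article is that an MST does not change when the similarities are raised to a power, or passed through any increasing function. It depends only on their order. Together with locality, this property turns out to determine the continuum limit. The contributions are the following.

1. All local ordinal rules with regular output have the same $\Gamma$-limit and the same limiting spectrum, up to a scalar (Theorem 1). The rule may change with $n$, and its range and weights may grow like a power of $n$.
2. Ratio cut and normalized cut on the largest component of the $k$-nearest neighbour graph are consistent for every fixed $k\ge k_0(d)$. This removes the condition $k\gg\log n$ (Theorem 2).
3. If the threshold of PRcut is replaced by a size limit, the MST phase can leave as few as $n^{1-c'}$ supernodes, with no reweighting, and the spectral embedding is asymptotically unchanged (Theorem 2, Corollary 1).

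Section 2 fixes the setting. Section 3 states the main theorem and the steps of its proof. Section 4 gives the algorithm, and Section 5 compares it with existing methods. The proofs are in the appendix.

**Gist of the article:** Near any location the sample looks like a Poisson process. A rule that sees only an order can detect neither the intensity of this process nor a direction in it. It therefore builds the same isotropic random medium everywhere, up to dilation. From far away such a medium is described by a conductivity and a mass density, and these multiply all eigenvalues by one factor. The difficulty is that the medium becomes more extreme as $n$ grows and has infinite conductances. One has to show that it homogenizes before the curvature and the variation of $\rho$ become visible.

## 2 Background

### 2.1 Spectral clustering on a contracted graph

Let a finite set carry masses $\nu(x)>0$ and symmetric weights $W(x,y)\in[0,\infty]$. An edge is a pair of positive weight, and it is *contracted* if its weight is infinite. The components formed by the contracted edges are the *supernodes*. A function is *admissible* if it is constant on each supernode. For such functions put

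$$E(f)=\sum_{\{x,y\}:\,W(x,y)<\infty}W(x,y)\,(f(x)-f(y))^2 .$$

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $E$ on the admissible subspace of $\ell^2(\nu)$. Unit masses give the ratio cut, in the contracted form used by PRcut. Taking the degrees as masses gives the normalized cut.

### 2.2 Sampled data

Let $(M,g)$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$. The data are $n$ independent points with a smooth positive density $\rho$.

Similarity is any strictly decreasing function of a dissimilarity $\delta$. This is assumed symmetric, continuous, positive off the diagonal, and of the form $\delta=d_g(1+O(d_g))$. The Euclidean distance on an embedded manifold is an example. Ties are broken by a fixed measurable order. Write $V_j(x)$ for the set consisting of $x$ and its $j$ nearest neighbours.

The limiting energy is

$$\mathcal D(\varphi)=\int_M|\nabla\varphi|^2\rho^{1-2/d},\qquad \varphi\in L^2(\rho).$$

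Its eigenvalues are $0=\mu_1<\mu_2\le\cdots$, with orthonormal eigenfunctions $\varphi_j$. They are those of the Laplace–Beltrami operator of the metric $\rho^{2/d}g$.

Put $N=n^{1/d}$. Let $M_n$ be $M$ with the metric $(n\rho)^{2/d}g$, and write $\operatorname{dist}$ for its distance. The sample is uniform on $M_n$, with one point per unit volume on average. The functions $N\delta$ and $\operatorname{dist}$ are comparable everywhere, and

$$N\delta(x,y)=\rho(x)^{-1/d}\operatorname{dist}(x,y)\,\bigl(1+O(\operatorname{dist}(x,y)/N)\bigr).\tag{1}$$

### 2.3 $\Gamma$-convergence and homogenization

The use of $\Gamma$-convergence to prove consistency follows [10], and the smoothing of graph functions on a manifold follows [5]. The two dual matrices of Section 3.1 go back to Armstrong and Smart [3].

The strategy of finding a scale at which these matrices hardly change, and applying a div–curl argument there, is due to Armstrong and Kuusi [1]. Armstrong, Kuusi and Loher [2] proved that elliptic equations homogenize at a length polynomial in the contrast. Proposition 2 is a counterpart for isotropic networks with contracted edges. It is proved here in full.

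## 3 $\Gamma$-limit of ordinal spectral clustering

**Definition 1 (Local ordinal rule)** A *$K$-local ordinal rule* assigns to each point $x$ a mass $\nu(x)\in\{0\}\cup[1/K,K]$ and proposals $W_x(y)\in[0,K]\cup\{\infty\}$ for $y\in V_K(x)\setminus\{x\}$. These depend only on the order of the similarities within $V_K(x)$, with $x$ marked, and not on the names of the points. Proposals to all other points are zero. A point of mass zero is discarded and proposes only zeros. The other points are *kept*. The output weights are $W(x,y)=\min(W_x(y),W_y(x))$.

**Definition 2 (Regular output)** The output is *$K$-regular* if:

1. every $V_K(x)$ contains a kept point;
2. for every $j$, kept points $x$ and $y\in V_j(x)$ are joined by a path of at most $Kj$ edges of weight at least $1/K$;
3. any two points of a supernode are joined by a path of at most $K$ contracted edges.

**Theorem 1** *There is $c=c(d)>0$ with the following property. For each $n$, fix a $K_n$-local ordinal rule with $K_n\le n^c$. There are numbers $\sigma_n>0$, depending only on $d$, $n$ and the rule, such that almost surely, along those $n$ for which the output is $K_n$-regular:*

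*(a) $\sigma_n\lambda_j\to\mu_j$ for every $j$.*

*(b) If $\mu_m<\mu_{m+1}$, the orthogonal projections in $\ell^2(\nu)$ onto the span of the first $m$ eigenvectors and onto the span of the restrictions of $\varphi_1,\dots,\varphi_m$ differ by $o(1)$ in operator norm.*

The theorem follows from a $\Gamma$-limit. For constants $a$ and $\bar\nu$ defined in Section 3.1, set

$$E_n(f)=\frac{N^2}{an}E(f),\qquad \|f\|_n^2=\frac1{\bar\nu n}\sum_x\nu(x)f(x)^2,\qquad \sigma_n=\frac{N^2\bar\nu}{a}.$$

Say that $f_n\to\varphi$ if $\|f_n-\psi\|_n\to\|\varphi-\psi\|_{L^2(\rho)}$ for every continuous $\psi$.

**Proposition 1** *In the setting of Theorem 1, almost surely, the following hold for admissible functions along the $n$ with regular output.*

*(a) $\|\psi\|_n\to\|\psi\|_{L^2(\rho)}$ for every continuous $\psi$.*

*(b) If $E_n(f_n)+\|f_n\|_n^2$ is bounded, a subsequence of $f_n$ converges. If $f_n\to\varphi$, then $\mathcal D(\varphi)\le\liminf E_n(f_n)$.*

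*(c) For every smooth $\varphi$ there are $f_n\to\varphi$ with $\limsup E_n(f_n)\le\mathcal D(\varphi)$.*

Both definitions become weaker as $K$ grows. In proving these results we may therefore take $K=\lceil n^c\rceil$.

### 3.1 The conductivity of a rule

Let $K$ be large and put $R=K^{d+4}$. The notation $O^*(X)$ stands for a quantity bounded by $K^{C}X$, with $C=C(d)$.

The *flat model* is the output of the rule on a Poisson process of unit intensity in $\mathbb R^d$, ordered by Euclidean distance. The definitions below also apply to the sample in nearly isometric coordinates on $M_n$.

A location $z$ is *good* if:

- **(G1)** among balls centred in $B(z,4R)$, those of radius $1$ hold at most $K$ points, and those of radius $K$ hold more than $K$;
- **(G2)** $B(z,3K)$ contains a kept point, and any two kept points of $B(z,4K)$ are joined inside $B(z,R)$ by a path with weights at least $1/K$;
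- **(G3)** every supernode meeting $B(z,2R)$ has diameter at most $R$.

A cube is good if all its locations are. Under (G1), $V_K(x)\subset B(x,2K)$ for $x\in B(z,4R)$. Hence goodness of $z$ is determined by the points of $B(z,5R)$.

Define an energy density and an interpolation by

$$q(f,f')(z)=\frac1{|B(0,R)|}\sum W(x,y)\,(f(x)-f(y))(f'(x)-f'(y)),$$

$$Tf(z)=\frac{\sum_x(4K-|z-x|)_+f(x)}{\sum_x(4K-|z-x|)_+}.$$

The first sum runs over uncontracted edges with midpoint in $B(z,R)$, and the other two over kept points. Write $q(f)=q(f,f)$, so that $\int q(f)=E(f)$.

Let $\pi(x)$ be the barycentre of the supernode of $x$, and put $\pi_\xi=\xi\cdot\pi$. The *flux* $\mathbf j(f)$ is defined by $\xi\cdot\mathbf j(f)=q(f,\pi_\xi)$.

At a good $z$ these sums have $O^*(1)$ terms. Cauchy–Schwarz, applied to these sums and along the paths in (G2), gives

$$|\nabla Tf|^2+|\mathbf j(f)|^2+\max_{x\in B(z,4K)}|f(x)-Tf|^2=O^*(q(f)),\qquad q(\pi_\xi)=O^*(|\xi|^2).\tag{2}$$

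Let $\mathcal F(Q)$ be the space of admissible functions supported in the cube $Q$, at distance more than $3R$ from its boundary. For $w\in\mathcal F(Q)$, the density $q(w,\cdot)$ vanishes outside $Q$ and $Tw$ vanishes on $\partial Q$. Call $f$ *harmonic in $Q$* if $\int q(f,w)=0$ for all such $w$.

Write $\langle\cdot\rangle_Q$ for the mean over $Q$. For a good cube define symmetric matrices and a mass density by

$$\xi\cdot A(Q)\xi=\min_{w\in\mathcal F(Q)}\langle q(\pi_\xi+w)\rangle_Q,\qquad \xi\cdot B(Q)\xi=\max_{f\text{ admissible}}\langle2\xi\cdot\nabla Tf-q(f)\rangle_Q,$$

$$\nu(Q)=|Q|^{-1}\sum_{x\in Q}\nu(x).$$

Set all three to zero if $Q$ is not good. They depend only on the points within $5R$ of $Q$. For the first coordinate vector $\xi=\mathbf e_1$, let $u_Q=\pi_{\mathbf e_1}+w$ be a minimizer and $v_Q$ a maximizer.

**Lemma 1** *Let $Q$ be a good cube of side at least $KR$.*

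*(a) $A(Q)$ and $B(Q)$ are positive semidefinite and $O^*(1)$, and $A_{ii}(Q)B_{ii}(Q)\ge1/2$ for all $i$.*

*(b) $\langle\mathbf j(u_Q)\rangle_Q=A(Q)\mathbf e_1$ and $\langle\nabla Tv_Q\rangle_Q=B(Q)\mathbf e_1$. Also*

$$\langle\xi\cdot\mathbf j(f)\rangle_Q^2\le(\xi\cdot A(Q)\xi)\langle q(f)\rangle_Q,\qquad \langle\xi\cdot\nabla Tf\rangle_Q^2\le(\xi\cdot B(Q)\xi)\langle q(f)\rangle_Q .$$

*The first inequality holds for $f$ harmonic in $Q$, and the second for all admissible $f$.*

*(c) Divide $Q$ into equal cubes $Q'$ of side at least $KR$. Then $A(Q)\le\operatorname{avg}A(Q')$ and $B(Q)\le\operatorname{avg}B(Q')$. Moreover,*

$$\operatorname{avg}\langle q(u_Q-u_{Q'})\rangle_{Q'}=\operatorname{avg}A_{11}(Q')-A_{11}(Q),$$

*and the same identity holds with $v$ and $B$.*

The two inequalities in (c) hold trivially if $Q$ is not good.

A cube of *level* $h\ge0$ has side $2^hKR$. For such a cube in the flat model, put

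$$\alpha_h=\bigl\|\tfrac1d\operatorname{tr}A(Q)\bigr\|_{L^{8d}},\qquad \beta_h=\bigl\|\tfrac1d\operatorname{tr}B(Q)\bigr\|_{L^{8d}},\qquad \Theta_h=\alpha_h\beta_h .$$

By Lemma 1(c) and Minkowski's inequality, $\alpha_h$ and $\beta_h$ are nonincreasing. If the cube is good with probability at least $3/4$, then Lemma 1(a) and Cauchy–Schwarz give

$$\tfrac14\le\mathbb E\bigl[\tfrac1d\operatorname{tr}A\bigr]\,\mathbb E\bigl[\tfrac1d\operatorname{tr}B\bigr]\le\Theta_h=O^*(1).\tag{3}$$

The next lemma says that $\Theta_h$ cannot stall at a value appreciably above $1$.

**Lemma 2** *There is $C_1(d)$, and for each $\varepsilon>0$ there is $\tau=\tau(\varepsilon,d)>0$, such that the following holds for all large $K$ and every rule. Suppose that $h\ge C_1\log K+1/\tau$, that a cube of level $h$ is good with probability at least $3/4$, and that*

$$\Theta_{h-i}\le(1+\tau)\Theta_h\quad(0\le i\le1/\tau),\qquad \Theta_{h-i}\le8\cdot2^{i/4}\,\Theta_h\quad(0\le i\le h).$$

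*Then $\Theta_h\le1+\varepsilon$.*

Let $h_*$ be the largest level whose side $H$ is at most $N^{1/(16d)}$. An ordinal rule commutes with the symmetries of a cube. So at this level, in the flat model, there are scalars $a,b,\bar\nu$ with

$$\mathbb EA(Q)=aI,\qquad \mathbb EB(Q)=bI,\qquad \mathbb E\nu(Q)=\bar\nu .$$

**Proposition 2** *Let $c(d)$ be small enough. Along those $n$ for which a cube of side $H$ is good with probability at least $3/4$, the numbers $a,b,\bar\nu$ and their reciprocals are $O^*(1)$, and $ab\le1+o(1)$.*

### 3.2 From the flat model to the manifold

Put $S=N^{1/2}$. A *chart* is a smooth embedding into $M_n$ of a Euclidean ball whose radius is a fixed large multiple of $S$. Its pulled-back metric is required to be Euclidean up to a factor $1+O(N^{-1/2})$. Only the inner half of the ball is used. Normal coordinates give examples.

**Lemma 3** *Let $c(d)$ be small enough. Fix a chart, a grid of cubes of side $H$ in it, and numbers $0\le t_Q\le C(H/S)^d$. Let $X(Q)$ be one of $A(Q)$, $B(Q)$, $\nu(Q)$, $\mathbf 1\{Q\text{ good}\}$, computed from the sample. Let $\bar X$ be its expectation in the flat model. For large $n$, with probability at least $1-\exp(-N^{1/2})$,*

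$$\Bigl|\sum_Qt_Q\,(X(Q)-\bar X)\Bigr|\le N^{-1/5}.$$

## 4 Implementation

The input graph is the symmetric or the mutual $k$-nearest neighbour graph. The weight of an edge $\{x,y\}$ may be any symmetric function, with values in $[k^{-2},k^2]$, of the order of the similarities in $V_k(x)\cup V_k(y)$. Unit weights, reciprocal ranks and the Jaccard index of the two neighbourhoods all qualify. The masses are either all $1$ or the weighted degrees.

**Algorithm 1** Spectral clustering after size-limited MST contraction.

**Input:** The graph above, a size $s\ge1$, and the number of clusters $m$.
**Output:** An embedding of its largest component in $\mathbb R^m$.

1. Keep the largest component, with Laplacian $L$. Make each point a supernode.
2. Visit the edges in decreasing order of similarity. Contract an edge if it joins two different supernodes, at least one of which has fewer than $s$ points.
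3. Let the columns of $U$ be the indicators of the supernodes, normalized in $\ell^2(\nu)$.
4. Return $UY$, where the columns of $Y$ are the first $m$ eigenvectors of $U^tLU$.

For unit masses, steps 3 and 4 are those of PRcut [7]. Step 2 is the area filtering familiar from hierarchical watersheds [8, 19]. For $s=1$ nothing is contracted, and the algorithm is ordinary spectral clustering.

Let $G_{>e}$ be the subgraph of edges visited before $e$.

**Lemma 4** *Step 2 contracts $e$ if and only if its ends lie in different components of $G_{>e}$, one of which has fewer than $s$ points. In particular, all contracted edges belong to the MST for the similarities. If at least $s$ points are kept, there are at most $n/s$ supernodes.*

**Theorem 2** *There are $k_0(d)$ and $c'(d)>0$ such that the following holds. If $k_0\le k_n\le n^{c'}$ and $1\le s_n\le n^{c'}$, then almost surely conclusions (a) and (b) of Theorem 1 hold for Algorithm 1, along all $n$.*

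**Time complexity of Algorithm 1:** Given the graph, steps 1–3 and the assembly of $U^tLU$ take $O(nk\log n)$ operations, by sorting and union–find. The remaining eigenproblem has order at most $n/s$.

## 5 Applications and Analysis

### 5.1 Comparison with PRcut and MST-based clustering

PRcut stops its MST phase at a single threshold for the whole data set. This rule is ordinal but not local.

Classical facts on random geometric graphs [16], which are not used in the proofs, show why that matters. Take $k\ge\log^2n$. If the threshold corresponds to a bounded distance in $M_n$, a positive fraction of the points stay isolated, so the number of supernodes is proportional to $n$. If that distance tends to infinity, one supernode absorbs $n-o(n)$ points. A threshold therefore saves at most a constant factor before it degenerates. The size limit saves a power of $n$.

### 5.2 Comparison with spectral clustering

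**Corollary 1** *In the setting of Theorem 2, suppose $\mu_m<\mu_{m+1}$. Let $\Pi$ and $\Pi'$ be the projections onto the first $m$ eigenvectors with and without contraction. Almost surely $\|\Pi-\Pi'\|\to0$. The $\nu$-weighted $k$-means costs of the two embeddings differ by $o(1)$, uniformly over all partitions.*

*Proof* Both projections approach the same projection, by Theorem 2. If $P$ projects onto the functions constant on the parts of a partition, the first cost is $m-\operatorname{tr}(P\Pi)$. The two costs therefore differ by at most $2m\|\Pi-\Pi'\|$. ∎

The corollary does not require the contraction to be a small perturbation. With $k$ fixed and $s=\lfloor n^{c'}\rfloor$, each supernode is far larger than a neighbourhood in the graph. The eigenvalues may change, but they all change by asymptotically the same factor.

Theorem 1 also addresses the question in [7] of how the contracted graph should be weighted. Every local ordinal choice with regular output has the same limit.

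Ordinality cannot be omitted. The $\varepsilon$-graph is local, but its ratio cut converges to the different operator $-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot)$ [10].

## 6 Conclusion

Local rules that use only the order of the similarities, and give regular output, share a single continuum limit. This yields consistency for nearest neighbour graphs with fixed $k$. It also yields a version of the MST phase that compresses the graph polynomially and provably agrees with spectral clustering.

The exponents $c$ and $c'$ are not computed, and no rate of convergence is obtained. The number of supernodes must tend to infinity, since a nonconstant eigenfunction is not a limit of functions with boundedly many values. Whether an MST contraction can reach $n^{\varepsilon}$ supernodes for every $\varepsilon>0$, and keep the same limit, is left open.

## 7 Appendix

### Proof of Lemma 1

Both variational problems are finite-dimensional. A minimizer $u_\xi=\pi_\xi+w$ is harmonic in $Q$. For $f$ harmonic in $Q$,

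$$\langle\xi\cdot\mathbf j(f)\rangle_Q=\langle q(f,u_\xi)\rangle_Q .$$

By (2), the functional $f\mapsto\langle\xi\cdot\nabla Tf\rangle_Q$ is bounded for the seminorm $\langle q(f)\rangle_Q^{1/2}$. So a maximizer $v_\xi$ exists, and for all admissible $f$,

$$\langle\xi\cdot\nabla Tf\rangle_Q=\langle q(f,v_\xi)\rangle_Q .$$

Thus $A$ and $B$ are the Gram matrices of the $u_{\mathbf e_i}$ and of the $v_{\mathbf e_i}$. This proves (b), and (2) gives the upper bounds in (a).

Let $\ell$ be the side of $Q$. On $\partial Q$ we have $Tu_{\mathbf e_i}(z)=z_i+O(R)$, so $\langle\partial_iTu_{\mathbf e_i}\rangle_Q=1+O(R/\ell)$. The second inequality in (b) now gives $A_{ii}B_{ii}\ge1/2$.

For (c), add to $\pi_\xi$ the minimizing corrections of all the $Q'$. The result $\tilde u$ is a competitor in $Q$, with mean energy $\operatorname{avg}\xi\cdot A(Q')\xi$. Harmonicity gives

$$\langle q(\tilde u-u_\xi)\rangle_Q=\langle q(\tilde u)\rangle_Q-\langle q(u_\xi)\rangle_Q ,$$

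which proves both claims for $A$.

If $v'_\xi$ is a maximizer in $Q'$, then

$$\langle q(v_\xi-v'_\xi)\rangle_{Q'}=\xi\cdot B(Q')\xi-\langle2\xi\cdot\nabla Tv_\xi-q(v_\xi)\rangle_{Q'} .$$

Averaging over $Q'$ proves both claims for $B$. ∎

### Proof of Lemma 2

Take any sequence of rules, values of $K$ and levels that satisfy the hypotheses with $\tau\to0$. It suffices to show that $\limsup\Theta_h\le1$.

Let $Q$ be the cube of level $h$ centred at $0$, with side $\ell$. Write $\alpha=\alpha_h$ and $\beta=\beta_h$. By (3), their reciprocals are $O^*(1)$. By monotonicity, the assumed bounds on $\Theta_{h-i}/\Theta_h$ also hold for $\alpha_{h-i}/\alpha$ and $\beta_{h-i}/\beta$.

*Step 1: concentration.* Fix $i$ and a cube $Q'$ of level $h-i$. We claim that $A(Q')/\alpha\to I$ in probability.

Fix $r$, and let $\bar A$ be the average of $A$ over the $2^{dr}$ subcubes of $Q'$ of level $h-i-r$. Then $A(Q')\le\bar A$. By symmetry $\mathbb E\bar A$ is a scalar matrix, and the scalar is at most $(1+\tau)\alpha$. The subcubes fall into $2^d$ classes, and within each class they are independent. The Marcinkiewicz–Zygmund inequality gives

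$$\|\bar A-\mathbb E\bar A\|_{L^{8d}}\le C2^{-dr/2}\alpha .$$

Since $r$ is arbitrary, the largest eigenvalue $Z$ of $A(Q')/\alpha$ satisfies $\|(Z-1)_+\|_{L^{8d}}\to0$.

The mean eigenvalue $Z'\le Z$ has $\|Z'\|_{L^{8d}}=\alpha_{h-i}/\alpha\ge1$. Hence $\|\min(Z',1)\|_{L^{8d}}\to1$, and so $Z'\to1$ in probability. Together with the bound on $Z$, this proves the claim. The same argument applies to $B$.

*Step 2: a bound at all scales.* Consider the event that, for all $i\le h$ and all dyadic subcubes $Q'\subset Q$ of level $h-i$,

$$|A(Q')|\le16d\,2^{i/2}\alpha,\qquad |B(Q')|\le16d\,2^{i/2}\beta .\tag{4}$$

By Markov's inequality it fails with probability at most

$$2\sum_{i\ge0}2^{di}\bigl(2^{-1-i/4}\bigr)^{8d}<\tfrac12 .$$

A diagonal argument now selects one configuration for each term of the sequence with three properties. The cube $Q$ is good, (4) holds, and for each fixed $i$ we have $A(Q')/\alpha\to I$ and $B(Q')/\beta\to I$ on all subcubes of level $h-i$. The rest of the proof is deterministic.

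*Step 3: flux and gradient.* Let $u=u_Q$ and $v=v_Q$, with $\langle Tv\rangle_Q=0$. On the unit cube $\square=Q/\ell$ define

$$J(y)=\frac{\mathbf j(u)(\ell y)}{\alpha},\qquad G(y)=\frac{Tv(\ell y)}{\ell\beta}.$$

Let $P_i$ denote averaging over the dyadic cubes of side $2^{-i}$. Then

$$\|P_iJ\|_2+\|P_i\nabla G\|_2\le C2^{i/4}\quad\text{for all }i\ge0.\tag{5}$$

For $i\le h$ this follows from Lemma 1(b) and (4). For $i>h$ it follows from $\|J\|_2+\|\nabla G\|_2=O^*(1)$, which is a consequence of (2), provided $C_1$ is large.

For fixed $i$, Lemma 1(c) gives $\langle q(u-u_{Q'})\rangle_{Q'}=o(\alpha)$ on each subcube of level $h-i$. Apply Lemma 1(b) to $u-u_{Q'}$, which is harmonic in $Q'$. This gives $\langle\mathbf j(u)\rangle_{Q'}=A(Q')\mathbf e_1+o(\alpha)$. Hence $P_iJ\to\mathbf e_1$. In the same way, $P_i\nabla G\to\mathbf e_1$.

For a test field $\zeta$ we have $\|\zeta-P_i\zeta\|_2\le C2^{-i/3}\|\zeta\|_{H^{1/3}}$. Expand $\zeta-P_i\zeta$ in the differences $P_r\zeta-P_{r-1}\zeta$ and use (5):

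$$\Bigl|\int_\square(J-\mathbf e_1)\cdot\zeta\Bigr|\le\bigl(\|P_iJ-\mathbf e_1\|_2+C2^{-i/12}\bigr)\|\zeta\|_{H^{1/3}} .$$

So $J\to\mathbf e_1$ in $H^{-1/3}(\square)$, and likewise $\nabla G\to\mathbf e_1$.

Nečas' inequality [15] states that $\|F\|_2\le C\|\nabla F\|_{H^{-1}(\square)}$ for $F$ of mean zero. It gives $G\to y_1$ in $L^2$.

Fix $\chi\in C_c^\infty(\square)$ with $0\le\chi\le1$. The field $(G-y_1)\nabla\chi$ tends to zero in $L^2$, and its gradient tends to zero in $H^{-1/3}(\mathbb R^d)$. It therefore tends to zero in $H^{2/3}\subset H^{1/3}$. Consequently

$$\int G\,\nabla\chi\cdot J\longrightarrow\int y_1\,\partial_1\chi=-\int\chi .\tag{6}$$

*Step 4: testing the equation.* Let $\tilde\chi(x)=\chi(\pi(x)/\ell)$ for $x\in Q$, and zero elsewhere. Eventually $\tilde\chi v\in\mathcal F(Q)$. On an edge, write $df$ for the difference and $\bar f$ for the mean of the two end values. Harmonicity of $u$ gives

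$$0=\sum W\,du\;\overline{\tilde\chi}\;dv+\sum W\,du\;\bar v\;d\tilde\chi .\tag{7}$$

By Cauchy–Schwarz, the first sum has absolute value at most

$$|Q|\sqrt{A_{11}(Q)B_{11}(Q)}=(1+o(1))|Q|\sqrt{\alpha\beta}.$$

Write the second sum as an integral over $z$, as in the definition of $q$. For an edge with midpoint in $B(z,R)$,

$$d\tilde\chi=\ell^{-1}\nabla\chi(z/\ell)\cdot d\pi+O(R^2/\ell^2),\qquad |\bar v-Tv(z)|^2=O^*\Bigl(\int_{B(z,3R)}q(v)\Bigr).$$

The second estimate is (2), applied at the midpoint and along the segment from the midpoint to $z$. By (2) and the Poincaré inequality, $\int_Q|Tv|^2=O^*(\ell^2\int_Qq(v))$. The second sum in (7) therefore equals

$$|Q|\,\alpha\beta\int G\,\nabla\chi\cdot J+O^*(\ell^{-1})\,|Q|\sqrt{\alpha\beta},$$

with a constant depending on $\chi$. For $C_1$ large, the factor $O^*(\ell^{-1})$ tends to zero.

Now (6) and (7) give $\sqrt{\alpha\beta}\,\bigl(\int\chi-o(1)\bigr)\le1+o(1)$. Since $\int\chi$ can be arbitrarily close to $1$, the lemma follows. ∎

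### Proof of Proposition 2

The bounds on $a$ and $b$ follow from (3) and Lemma 1(a). Those on $\bar\nu$ follow from (G1) and (G2). Subcubes of good cubes are good, so (3) holds at all levels $h\le h_*$. By choosing $c$ small, we make $(\log K)/h_*$ as small as needed.

Let $\tau$ be given by Lemma 2 for $\varepsilon=1$. Fix $0<\gamma\le1/4$ with $2^{\gamma/\tau}\le1+\tau$. Let $h_1$ maximize $2^{\gamma h}\Theta_h$ over $0\le h\le h_*/2$. Then $\Theta_{h_1-i}\le2^{\gamma i}\Theta_{h_1}$ for all $i\le h_1$. By (3),

$$h_1\ge h_*/2-C\gamma^{-1}\log K\ge h_*/4 .$$

Lemma 2 gives $\Theta_{h_1}\le2$. Hence $1/4\le\Theta_h\le2$ on $[h_*/2,h_*]$.

Cut $[3h_*/4,h_*]$ into intervals of length $\lfloor\sqrt{h_*}\rfloor$. Across one of them, $\Theta$ changes by a factor $1+O(h_*^{-1/2})$. Let $h_2$ be its right endpoint. The ratio $\Theta_{h_2-i}/\Theta_{h_2}$ is at most $8$ for $i\le h_*/4$. For larger $i$ it is $O^*(1)$, which is at most $2^{i/4}$.

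So for every $\varepsilon>0$, Lemma 2 applies at $h_2$ once $n$ is large. Thus $ab\le\Theta_{h_*}\le\Theta_{h_2}\le1+o(1)$. ∎

### Proof of Lemma 3

First replace the sample by a Poisson process of unit intensity on $M_n$. In the chart its intensity is $1+O(N^{-1/2})$. On the tripled cube $3Q$ it can be coupled to equal the flat process, except with probability $O(H^dN^{-1/2})$.

By (1), the dissimilarity on $3Q$ is a constant times $|x-y|(1+O(N^{-1/2}))$. The two orders agree unless two distinct pairs have lengths within $CHN^{-1/2}$ of each other. In that case, a point belonging to only one of the pairs is confined to a shell of volume $O(H^dN^{-1/2})$. The expected number of such coincidences is $O(H^{4d}N^{-1/2})=O(N^{-1/4})$.

When the points and the orders agree, so do the values of $X(Q)$. Since $X(Q)=O^*(1)$, we get $\mathbb EX(Q)=\bar X+O^*(N^{-1/4})$.

The cubes fall into $2^d$ classes of independent ones, and $\sum t_Q^2\le C(H/S)^d\le CN^{-15/16}$. By Hoeffding's inequality, the stated bound fails with probability at most $C\exp(-N^{15/16-2/5}/K^C)$. Conditioning on there being exactly $n$ points multiplies this by at most $3\sqrt n$. For small $c$ the result is below $\exp(-N^{1/2})$. ∎

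### Proof of Proposition 1

Take $c$ so small that every factor $K^C$ below is at most $N^{1/100}$.

By the Chernoff bound, almost surely for large $n$, every ball of radius $2$ in $M_n$ holds at most $K$ points, and every ball of radius $K/2$ holds more than $K$. If the output is also regular, then every location of every chart is good. Indeed, edges have length at most $2K$, and two points of $B(z,4K)$ have rank $O(K^{d+1})$ with respect to each other. The paths in Definition 2 that are needed for (G2) and (G3) thus have length $O(K^{d+3})$.

Suppose a flat cube of side $H$ is good with probability less than $3/4$. By Lemma 3, a fixed chart then contains a cube that is not good, except with summable probability. So almost surely only finitely many such $n$ have regular output, and the normalizing constants for them can be set to $1$. We may therefore assume that Proposition 2 applies.

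*Parts (a) and (b).* Let $\eta(y)$ be proportional to $(S-|y|)_+$, with integral $1$ on $\mathbb R^d$. For $z,y\in M_n$, write $\eta(z,y)$ for its value at radius $\operatorname{dist}(z,y)$. Given an admissible $f$, let $F(y)$ be its value at the kept point nearest to $y$, and set

$$\tilde f(z)=\frac{\int\eta(z,y)F(y)\,dy}{\int\eta(z,y)\,dy}.$$

At each $z$ use normal coordinates, with a measurably chosen frame. Put $t_Q=|Q|\min_Q\eta$, so that $\sum t_Q=1+O(H/S)$. Call $z$ *typical* if the conclusion of Lemma 3 holds there for $B$ and $\nu$. By Fubini, Markov and Borel–Cantelli, the atypical set almost surely has volume at most $n^{-2}$ for large $n$.

Let $\epsilon(z)$ be $S^{-d}$ times the energy of the edges inside $B(z,2S)$. Then $\int\epsilon\le CE(f)$. By (2), (G1) and the Poincaré inequality for $Tf$ on $B(0,3S/2)$,

$$\int_{B(z,S)}|F-\tilde f(z)|^2+\sum_{x\in B(z,S)}|f(x)-\tilde f(z)|^2=O^*\bigl(S^{d+2}\epsilon(z)\bigr).\tag{8}$$

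In these coordinates $\nabla_z\operatorname{dist}(z,y)=-y/|y|$, so

$$\nabla\tilde f(z)=-\int\nabla\eta(y)\,\bigl(F(y)-\tilde f(z)\bigr)\bigl(1+O(N^{-1/2})\bigr)\,dy .$$

Remove the last factor using (8), and replace $F$ by $Tf$ using (2). Integrate by parts, and replace $\eta$ by its minimum on each cube. This gives

$$\nabla\tilde f(z)=\sum_Qt_Q\langle\nabla Tf\rangle_Q+O^*(H/S)\,\epsilon(z)^{1/2}.$$

At a typical $z$, Lemma 1(b) and Cauchy–Schwarz bound the squared norm of the sum by $(1+o(1))\,b\int\eta\,q(f)$. An edge with an end $x$ enters $\int\eta\,q(f)$ with coefficient $\eta(z,x)+O(RS^{-d-1})$, and only if it lies in $B(z,2S)$. This coefficient integrates over $z$ to $1+o(1)$.

At an atypical $z$ we still have $|\nabla\tilde f(z)|^2=O^*(E(f))$. Hence $\int_{M_n}|\nabla\tilde f|^2\le(1+o(1))\,bE(f)$. Since $ab\le1+o(1)$, rescaling gives

$$\mathcal D(\tilde f)\le(1+o(1))\,E_n(f).\tag{9}$$

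Next consider the measure $\eta(z,x)\nu(x)\,dz/(\bar\nu n)$ on pairs $(z,x)$. Its $x$-marginal is $(1+o(1))\nu/(\bar\nu n)$. With respect to $dz/n$, its $z$-marginal has density $1+o(1)$ at typical $z$ and $O^*(1)$ elsewhere. By (8), the integral of $|f(x)-\tilde f(z)|^2$ against it is $O^*(S^2/N^2)E_n(f)$.

The atypical set is negligible, because $\max|f|^2=O^*(n)\|f\|_n^2$. So for continuous $\psi$, and for sequences with $E_n(f_n)+\|f_n\|_n^2$ bounded,

$$\|f_n-\psi\|_n=(1+o(1))\,\|\tilde f_n-\psi\|_{L^2(\rho)}+o(1).\tag{10}$$

Taking $f_n=0$ proves (a). Part (b) follows from (9), (10), Rellich's theorem and the lower semicontinuity of $\mathcal D$.

*Part (c).* Fix a smooth triangulation of $M$. Dilate the coordinates of each simplex by $N$, and cut it into cubes of side $S$, discarding the incomplete ones. In each cube, make the metric Euclidean at the centre by a linear change of variables. This gives a parallelepiped inside a chart, which we call a *tile*.

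In each tile keep the complete grid cubes of side $H$. Almost surely for large $n$, Lemma 3 shows that $A(Q)$ averages to $(1+o(1))aI$ on every tile.

Let $f_0(x)$ be the mean of $\varphi$ over the supernode of $x$. For each kept cube $Q$, let $\xi_Q=O(1/N)$ be the gradient of $\varphi$ at its centre. Let $w_Q\in\mathcal F(Q)$ be a minimizing correction for $\xi_Q$. Truncating $\pi_{\xi_Q}+w_Q$ to the range of $\pi_{\xi_Q}$ near $Q$ does not increase the energy. So we may assume $|w_Q|\le CH/N$. Then $f_n=f_0+\sum_Q w_Q$ is admissible, and $\max|f_n-\varphi|\to0$.

By Taylor's formula, $f_0=\text{const}+\pi_{\xi_Q}+O(H^2/N^2)$ near $Q$. Hence

$$\langle q(f_n)\rangle_Q^{1/2}\le(\xi_Q\cdot A(Q)\xi_Q)^{1/2}+O^*(H^2/N^2).$$

Within a tile, $\xi_Q$ varies by $O(S/N^2)$. Summing first over each tile, and then over the tiles, gives

$$\sum_Q\int_Qq(f_n)\le\frac{an}{N^2}\bigl(\mathcal D(\varphi)+o(1)\bigr).$$

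An edge that is not counted in full here lies within $CH$ of a tile boundary or of a discarded region. There are $O^*(nH/S)$ such edges. None has an end in the support of a $w_Q$, so each has energy $O^*(N^{-2})$. Their total is $o(an/N^2)$, which proves (c). ∎

### Proof of Theorem 1

By Proposition 1(a) and the density of continuous functions, the convergence $f_n\to\varphi$ respects linear combinations and inner products.

Take the sequences of Proposition 1(c) for $\varphi_1,\dots,\varphi_j$. Subtract $\operatorname{diag}(\mu_1,\dots,\mu_j)$ from any limit point of their energy Gram matrices. The difference is positive semidefinite by (b) and has nonpositive diagonal by (c), so it is zero. The min–max principle gives $\limsup\sigma_n\lambda_j\le\mu_j$.

Now pass to any subsequence along which $\sigma_n\lambda_i\to\mu_i'$ for $i\le j$. By (b), along a further subsequence the first $j$ orthonormal eigenvectors converge to orthonormal functions $\psi_i$. For all coefficients $t_i$,

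$$\mathcal D\Bigl(\sum t_i\psi_i\Bigr)\le\sum t_i^2\mu_i' .$$

Min–max gives $\mu_i\le\mu_i'$, which proves (a).

Since $\mathcal D(\psi_i)\le\mu_i$, induction on $i$ shows that $\psi_i$ is an eigenfunction for $\mu_i$. If $\mu_m<\mu_{m+1}$, then $\psi_1,\dots,\psi_m$ have the same span as $\varphi_1,\dots,\varphi_m$. This proves (b). ∎

### Proof of Lemma 4

We claim that just before $e$ is visited, the supernodes with fewer than $s$ points are exactly the components of $G_{>e}$ with fewer than $s$ points. Call these sets small. The claim holds initially, and there are three cases for the next edge.

- If it joins two different small sets, it merges them in both families.
- If it joins a small set to a point in no small set, it removes that set from both families.
- Otherwise it changes neither family.

The claim and the criterion follow by induction. Kruskal's algorithm selects every edge that joins two components of $G_{>e}$, so the contracted edges lie in the MST. At the end the graph is connected, so no small set remains. ∎

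### Proof of Theorem 2

Let $D$ stand for quantities bounded by $(ks\log n)^{C(d)}$. Take $c'$ so small that each of them is at most $n^c$ and is $o(N)$. We show that almost surely, for large $n$, the algorithm produces the $K$-regular output of a $K$-local ordinal rule with $K=D$. Theorem 1 then applies.

By the Chernoff bound, we may assume that every ball of radius $r$, with $\log n\le r\le\operatorname{diam}M_n$, holds between $r^d/C$ and $Cr^d$ points. All edges then have length at most $Ck^{1/d}\log n$.

*Step 1: the largest component.* Use normal coordinates of radius $D$ around the points of a $1$-net of $M_n$. Cut them into boxes of side $t=(k/C_2)^{1/d}$. A box is *normal* if it holds between $t^d/2$ and $2t^d$ points. It is *open* if all boxes within distance $C_3t$ are normal, and *closed* otherwise.

For $C_2(d)$ large, a point surrounded by normal boxes has at most $k$ points within distance $3\sqrt d\,t$. So in a region of normal boxes, points of equal or touching boxes are mutual neighbours.

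Suppose $y\in V_k(x)$ and the segment $[x,y]$ meets an open box. By (1), the ball $B(x,|x-y|-t)$ holds at most $k+1$ points. It therefore contains no ball of radius $Ct$ covered by normal boxes. For $C_3(d)$ large, this forces $|x-y|\le C_3t/2$. Hence:

(∗) The ends of an edge that meets an open box are joined to the points of that box through nearby boxes.

For a Poisson sample, a box is closed with probability at most $Ce^{-k/C}$, and these events have bounded range of dependence. Let $k\ge k_0(d)$. Counting lattice animals bounds by $n^{-10}$ the probability that a given box lies in a $*$-connected set of at least $\log n$ closed boxes. After conditioning on the number of points and taking a union bound, we may assume there is no such set.

Given a path of boxes, adjoin all closed $*$-clusters that meet or touch it. The exterior boundary of the resulting set consists of the boxes outside it that touch it and are joined to infinity in its complement. These boxes are all open. The exterior boundary of a finite $*$-connected subset of $\mathbb Z^d$ is connected [17]. So the points in these boxes are connected to each other in the graph.

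Call a component *large* if it has more than $K_1=\lceil k\log^{4d}n\rceil$ points. Apply the construction to a straight path of $2K_1$ boxes starting at any location. Its exterior boundary has more than $K_1$ boxes, and it passes within $Ct\log n$ of the start. Thus every location is within $Ct\log n$ of a large component.

Now let $x$ and $y$ lie in large components, at distance at most $t\log^2n$. Apply the construction to a shortest path of boxes between them. Both components leave the ball of radius $t\log^3n$, so both cross the exterior boundary. By (∗), $x$ and $y$ are joined within a ball of radius $Ct\log^2n$, and hence by at most $D$ edges.

Chaining along geodesics shows that there is exactly one large component. Any two of its points are joined by at most $D(1+\operatorname{dist}(x,y))$ edges. This gives conditions 1 and 2 of Definition 2.

*Step 2: the supernodes.* Assume $s\ge2$. A supernode first reaches $s$ points as a *core* of fewer than $2s$ points. Afterwards it absorbs disjoint pieces of fewer than $s$ points.

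Follow the attaching edges $e_1,e_2,\dots$ from any piece towards the core. Each was visited earlier than the one before it, so their dissimilarities do not increase. The edges $e_1,e_3,e_5,\dots$ are vertex-disjoint. Their lengths, and the distances between consecutive ones, are at most $D_1=Cst\log n$.

We bound the length of such a sequence by a descending-chain count, as in [11]. Divide the possible values of $N\delta$ into $p=\lceil CD_1^{2d+1}\rceil$ intervals of width $D_1^{-2d}$. Fix one interval and one point. By (1), the pairs within $2D_1$ of that point whose value lies in that interval have product volume at most

$$CD_1^d\cdot D_1^{d-1}\bigl(D_1^{-2d}+D_1^2/N\bigr)\le\tfrac18 .$$

There are at most $4^p$ monotone sequences of $p$ intervals. So the expected number of chains of $p$ disjoint pairs is at most $n^2\,4^p\,8^{1-p}$, which is summable in $n$. Almost surely for large $n$, every piece is therefore at most $2p$ attachments from its core. This gives condition 3 of Definition 2.

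*Step 3: locality.* The edges at a point, and their weights, are found by inspecting its $D$ nearest neighbours and their lists of neighbours. By Step 1, a point is kept exactly when exploring its component finds more than $K_1$ points. By Lemma 4, the contraction of an edge is decided by exploring at most $s$ points from each end.

Thus the mass at $x$ and all weights at $x$ are computed from comparisons of similarities, by following nearest neighbour lists of length at most $D$ for at most $D$ steps. By the ball counts, all these lists lie in $V_K(x)$ for some $K=D$.

Define the rule by carrying out this computation inside $V_K(x)$. Let it propose $\infty$ on contracted edges, and discard $x$ if a value falls outside the permitted ranges. On the events above, its output is that of Algorithm 1. ∎
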